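# The Exchange Rate Between Labeled and Unlabeled Samples with Many Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— A classifier for $k$ Gaussian classes in $\mathbb R^d$ is to be built from $l$ labeled and $u$ unlabeled samples. All means, covariances and prior probabilities are unknown, and the classes may overlap arbitrarily. We assume that the covariance eigenvalues lie in $[1/\kappa,1]$ and that the priors are at least $k^{-A}$, for fixed $\kappa\ge2$ and $A\ge11$. We ask how many labels are needed, in the minimax sense, to come within a small fixed distance of the Bayes risk. Suppose that $u\ge d^3$ and that $\log u$ exceeds a polylogarithmic function of $k$. We show that, up to factors polylogarithmic in $k$, the answer is $k+kd/\log u$ as long as $\log u\le ck$, where $c$ is an absolute constant. It falls to $k$, up to such factors, once $\log u$ exceeds $k$ times a polylogarithmic factor. Labels thus trade against the logarithm of the number of unlabeled samples. The upper bound, which places no limit on computation, follows from a count of the essentially different ways to split an approximately known density into $k$ Gaussians.**

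***Index Terms*— Pattern recognition, semi-supervised learning, Gaussian mixtures, identifiability, metric entropy, heat equation, minimax theory.**

## I. Introduction

We study how the number of labeled samples needed by a classifier decreases as unlabeled samples are added. The classes are Gaussian with unknown parameters, and both their number $k$ and the dimension $d$ may be large.

Castelli and Cover [1], [2] posed the question of the relative value of the two kinds of samples. In [1] two class densities are given, while the mixing parameter and the association of densities with labels are unknown. Under smoothness conditions, and with $u$ growing sufficiently fast with $l$, they show that the risk $R(l,u)$ and the Bayes risk $R^*$ satisfy

$$R(l,u)-R^*=O(1/u)+\exp\{-Dl+o(l)\}$$

for an explicit $D>0$. The unlabeled samples decompose the mixture, and the labels only name its components. They expect the same picture in regular identifiable families. It holds for two spherical Gaussians with unknown means [3]. With $k$ equally likely classes, the naming step takes on the order of $k\log k$ labels under a gap condition [4].

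Gaussian mixtures are identifiable, so infinitely many unlabeled samples always reduce the problem to naming. But mixtures with different components can have densities that are exponentially close in $k$ [5]. A finite unlabeled sample may therefore leave part of the decomposition to the labels. With no unlabeled samples, about $kd^2$ labels suffice to estimate the classes one by one (see [6]). We are concerned with what lies between $kd^2$ and $k$.

Let $l^*(u)$ be the number of labels needed for an expected excess risk of $\epsilon$ in the worst case. Suppose that the covariance eigenvalues lie in $[1/\kappa,1]$ and the priors are at least $k^{-A}$, where $\kappa\ge2$, $A\ge11$ and a sufficiently small $\epsilon$ are fixed. Suppose also that $k\ge4$, $u\ge d^3$, and $\log u$ exceeds a constant multiple of $\log^7k$. Our main result is that, for an absolute constant $c>0$,

$$l^*(u)\approx\begin{cases}k+\dfrac{kd}{\log u},&\log u\le ck,\\[2mm] k,&\log u\ge k\,\mathrm{polylog}(k),\end{cases}\tag{1}$$

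where $\approx$ hides factors that are polylogarithmic in $k$ and independent of $d$ and $u$. No separation between the classes is assumed.

Relation (1) gives the exponential value of labels the form of an exchange rate. While the term $kd/\log u$ dominates, dividing the number of labels by $s$ requires raising the number of unlabeled samples to a power of about $s$, and such a power is enough. Within the stated range, the regime of [1], in which about $k$ labels suffice, begins when $\log u$ is about $\min\{k,d\}$.

The problem matters because applications often have many overlapping classes and a large but finite supply of unlabeled data. Sharp analyses with two Gaussian classes appear in [7]–[9]. We know of no earlier determination of the tradeoff when the number of overlapping classes grows.

The closest precedent for our upper bound is the work of Diakonikolas and Kane [10], who construct small covers for the candidate means of a mixture with identity covariances. With unknown covariances a Gaussian can be split along any direction while its density barely changes, and these directions must be counted. Our lower bound uses this hidden-direction device, due to Diakonikolas, Kane and Stewart [11]. Bui [12] has recently applied it to parameter estimation with fixed $k$ and a common covariance. Other borrowed ideas are credited where they are used.

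## II. Framework and Preliminaries

A labeled sample is a pair $(X,\theta)$ with $\Pr\{\theta=j\}=\eta_j$ for $j=1,\dots,k$, where $k\ge2$. Given $\theta=j$, the vector $X\in\mathbb R^d$ has density $f_j=N(\mu_j,P_j^{-1})$. An unlabeled sample has density $f=\sum_j\eta_jf_j$. All samples are independent.

Fix $\kappa\ge1$ and $0<\omega\le1/k$. Call a Gaussian *regular* if its precision matrix $P$ satisfies $I\preceq P\preceq\kappa I$. The model $\mathcal P$ consists of the laws for which every $f_j$ is regular and every $\eta_j\ge\omega$. The means are unrestricted.

A rule, possibly randomized, maps $l$ labeled and $u$ unlabeled samples to a classifier. Its probability of error on a new sample is $R(l,u)$. The Bayes risk is $R^*=1-\int\max_j\eta_jf_j$. For $0<\epsilon<1$, put

$$l^*(u)=\min\Big\{l:\ \text{some rule has }\sup_{\mathcal P}\,[R(l,u)-R^*]\le\epsilon\Big\}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Set

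$$L=\log(2/\omega),\qquad \Lambda=C_0\,\kappa L/\epsilon,$$

where $C_0$ is a sufficiently large absolute constant. Exponents written $O(1)$ are absolute. In the setting of (1), $\Lambda$ is a constant multiple of $\log k$.

Let $B(h,h')=-\log\int\sqrt{hh'}$ be the Bhattacharyya distance. Let $h,h'$ be regular, with means $\mu,\mu'$, covariances $\Sigma,\Sigma'$ and precisions $P,P'$. If $\lambda_i\in[1/\kappa,\kappa]$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then

$$B(h,h')=\frac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')-\frac14\sum_i\log\Big[1-\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\Big].$$

The first term is at least $|\mu-\mu'|^2/8$. The second is at least $\sum_i(\lambda_i^{\pm1}-1)^2/(16\kappa^2)$, for either sign. Hence $\|\Sigma-\Sigma'\|_F^2\le16\kappa^2B(h,h')$, and

$$\|P-P'\|_F^2+\kappa^2|\mu-\mu'|^2\le\Lambda^4B(h,h').\tag{2}$$

Let $\bar h,\bar h'$ be the marginals on a hyperplane. Passing to them lowers $\|\Sigma-\Sigma'\|_F^2$ by at most $2$. Since $\|P-P'\|_F\le\kappa^2\|\Sigma-\Sigma'\|_F$, it follows that

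$$B(\bar h,\bar h')\ge\Lambda^{-6}\|P-P'\|_F^2-1.\tag{3}$$

We use the Gaussian Poincaré, logarithmic Sobolev and hypercontractive inequalities [13]. The last states that a polynomial $r$ of degree at most two in a Gaussian vector satisfies

$$(E|r|^n)^{1/n}\le(n-1)(Er^2)^{1/2},\qquad n\ge2.\tag{4}$$

Consequently, for $x\ge1$,

$$\Pr\{|r|>Cx(Er^2)^{1/2}\}\le e^{-x},\qquad \Pr\{r\ge Er\}\ge c_0\triangleq1/324.\tag{5}$$

For the second bound, take $Er=0$ and $Er^2=1$. Then $Er^4\le81$ gives $Er_+=E|r|/2\ge1/18$, and the Cauchy–Schwarz inequality finishes the argument. We also use $E|v|^4\le3(E|v|^2)^2$, valid for every Gaussian vector $v$.

## III. Directions Hidden from the Unlabeled Samples

We begin with the lower bound. About $\log u$ classes can be arranged so that together they conceal one direction of $\mathbb R^d$ from $u$ unlabeled samples. Thus $k$ classes conceal about $k/\log u$ directions, which must be learned from the labels.

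*Theorem 1:* There are absolute constants $\epsilon_0,c>0$ with the following property. Let $k\ge4$, $\kappa\ge2$, $\omega\le k^{-11}$ and $\epsilon\le\epsilon_0$. Then $l^*(u)>k/4$ for every $u$. If $kd\le u\le e^{ck}$, then also

$$l^*(u)\ge\frac{c\,kd}{\log k\,\log u}.\tag{6}$$

*Proof:* For the first assertion, take $k$ equally likely Gaussians with identity covariance, so far apart that $R^*\le1/4$. Label them by a uniformly random permutation. If $l\le k/4$, at least $3k/4\ge3$ of them produce no labeled sample. Even a rule that is told which Gaussian produced each observation then errs with probability at least $\frac34\cdot\frac23=\frac12$.

This also gives (6) when $d$ is bounded, so we may assume that $d$ exceeds an absolute constant.

We need a univariate mixture that is very close to the standard normal density $\varphi$ and has no very small weight. The Gauss–Hermite construction of [11] does not qualify. Indeed, with a common variance, polynomially bounded weights permit only logarithmically many matching moments [14]. We let the variances differ. Define

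$$\mathcal B=\{(\mu,t):0<t\le t_0,\ \mu^2\le t\log(t_0/t)\}\cup\{(0,0)\},\qquad t_0=1/100.$$

Associate the density $N(\mu,1-t)$ with the point $(\mu,t)$. Let $\varphi_\pm$ be the densities associated with $z_\pm=(\pm1/50,\,1/200)\in\mathcal B$.

*Lemma 1:* There are absolute constants $a,c>0$ such that for every $n\ge1$ there is a mixture

$$h=a\varphi_++a\varphi_-+\sum_{j=1}^{3n+2}w_j\varphi_j$$

with each $\varphi_j$ associated with a point of $\mathcal B$, each $w_j\ge cn^{-10}$, and $\|h-\varphi\|_1\le e^{-n}$.

Appendix A1 contains the proof.

Take $n=\lceil\log8u\rceil\le4\log u$. Split each $\varphi_j$ into $\lceil10/a\rceil$ copies of equal weight, so that each copy has weight at most $a/10$. The mixture now has at most $C_1n$ components, where $C_1$ is a large absolute constant. Let $r=\lfloor k/(C_1n)\rfloor$. If $c$ is small, then $r\ge1$, and so $r\ge k/(8C_1\log u)$.

Let $e_1$ be the first coordinate vector, and let $v_1,\dots,v_r$ be unit vectors orthogonal to it. We form $r$ groups of classes, each of total probability $1/r$. Group $b$ has one class for each component of $h$, with the corresponding relative weight. In this class $X=bRe_1+Y$, where $v_b\cdot Y$ has the law of the component and the part of $Y$ orthogonal to $v_b$ is independent and standard normal. The number $R$ is large.

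To obtain exactly $k$ classes, split one class not associated with $\varphi_\pm$ into equal copies. All classes are regular. Every prior is at least $cn^{-10}/(rk)\ge cC_1^{10}k^{-11}\ge k^{-11}$. Whatever the $v_b$, the density $f$ is within $e^{-n}$ in $L^1$ of

$$f_0=\frac1r\sum_bN(bRe_1,I).$$

Write $(b,\pm)$ for the classes of group $b$ associated with $\varphi_\pm$, and let

$$A(v)=\{z:|e_1\cdot z|\le1,\ 1\le|v\cdot z|\le2\}.$$

For $z\in A(v_b)$, divide each $\eta_jf_j(bRe_1+z)$ by $r^{-1}$ times the standard normal density at $z$. The densities associated with $\mathcal B$ are within a factor $2$ of $\varphi$ on $[-2,2]$. Hence the quotient is at least $a/2$ for the class $(b,\operatorname{sgn}v_b\cdot z)$. For the opposite class it is smaller by a factor of at least $e^{1/25}$, and for the remaining classes of the group it is at most $a/5$. It is also at most $a/5$ for the other groups when $R$ is large, because each component of $h$ has a bounded ratio to $\varphi$.

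A fixed classifier $\hat\theta$ therefore has excess risk at least $(c/r)\sum_bq_b(v_b)$, where, for $Z$ standard normal,

$$q_b(v)=\Pr\{Z\in A(v),\ \hat\theta(bRe_1+Z)\ne(b,\operatorname{sgn}v\cdot Z)\}.$$

By the usual packing bound there is a set $\mathcal V$ of at least $16e^{c_1d}$ unit vectors orthogonal to $e_1$, with $|v\cdot v'|\le1/2$ for distinct members. For such a pair,

$$q_b(v)+q_b(v')\ge\Pr\{|e_1\cdot Z|\le1,\ v\cdot Z\in[1,2],\ v'\cdot Z\in[-2,-1]\}\ge2c_2.$$

Here $c_1,c_2\in(0,1)$ are absolute. Thus, for each $b$, at most one $v\in\mathcal V$ has $q_b(v)<c_2$. For a suitable absolute $\epsilon_1$, an excess risk below $\epsilon_1$ requires $q_b(v_b)<c_2$ for at least half of the groups. If the $v_b$ are drawn independently and uniformly from $\mathcal V$, a fixed classifier achieves this with probability at most

$$2^r|\mathcal V|^{-r/2}\le\tfrac12e^{-c_1dr/2}.$$

Suppose now that $l\log k\le c_1dr/2$, so that $l\le u$. Given the $l+u$ observations and its internal randomness, a rule can output at most $k^l$ classifiers, one for each string of labels. If the observations were drawn from $f_0$, independently of the $v_b$, the probability that any of these classifiers has excess risk below $\epsilon_1$ would be at most $1/2$. Drawing them from $f$ changes this probability by at most $(l+u)e^{-n}/2\le1/8$. The expected excess risk is therefore at least $3\epsilon_1/8$. The theorem follows with $\epsilon_0=\min\{\epsilon_1/3,1/5\}$. □

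The argument uses only that a label takes $k$ values. Hence (6) remains true if the rule chooses adaptively which $l$ of its observations are labeled.

### A. An Example: As Many Classes as Features

Let $d=k$, $\kappa=2$, $\omega=k^{-11}$ and $\epsilon=\epsilon_0$. The model has about $k^3/2$ parameters. Give the rule $u=\lceil\exp(k^\alpha)\rceil$ unlabeled samples, where $0<\alpha<1$ is fixed. They determine the density $f$ with an error smaller than any inverse power of $k$. Nevertheless, for large $k$,

$$l^*(u)\ge c\,k^{2-\alpha}/\log k,$$

which is far more than is needed to name $k$ components.

## IV. Unknown Decomposition of an Approximately Known Mixture

We now show that no configuration of classes conceals substantially more than the one just constructed.

*Theorem 2:* There is an absolute constant $C$ such that, whenever $u\ge\max\{d^3,\exp(\Lambda^7)\}$,

$$l^*(u)\le\Lambda^C\left(k+d\left\lfloor\frac{\Lambda^Ck}{\log u}\right\rfloor\right).\tag{7}$$

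Theorems 1 and 2 together give (1). The integer part in (7) bounds the number of hidden directions, and each of them costs about $d$ labels. All other uncertainty about the classes costs about $k$ labels in total. The next theorem makes this precise without reference to sampling.

*Theorem 3:* Let $g=\sum_a\zeta_ag_a$ be a mixture of at most $k$ regular Gaussians with arbitrary weights, and let $m\ge\Lambda^6$. There is a list of $N$ tuples of functions $(h_1,\dots,h_k)$, with

$$\log N\le\Lambda^C\big(k+d\lfloor\Lambda^Ck/m\rfloor\big),$$

such that every law in $\mathcal P$ with $\|f-g\|_1\le e^{-m}$ satisfies $\sum_j\|\eta_jf_j-h_j\|_1\le\epsilon/4$ for some tuple in the list.

*Proof of Theorem 2:* We use the unlabeled samples to produce a finite set of classifiers and the labeled samples to choose among them, as in [15].

Ashtiani et al. [6] show that a mixture of $k$ Gaussians in $\mathbb R^d$ can be estimated within $\delta$ in $L^1$, with probability $1-\beta$, from $kd^2\delta^{-2}\,\mathrm{polylog}(kd/(\delta\beta))$ samples. Take $m=(\log u)/10\ge\Lambda^6$, $\delta=e^{-m}/2$ and $\beta=\epsilon/4$. Then $d^2\delta^{-2}\le4u^{13/15}$, while $k$ and $1/\epsilon$ are at most $u^{1/100}$. So $u$ samples suffice.

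Choose a mixture $g$ of $k$ regular Gaussians within $\delta$ of the estimate. With probability at least $1-\epsilon/4$, one exists and satisfies $\|f-g\|_1\le e^{-m}$.

Each tuple in the list for $g$ defines a classifier $\arg\max_jh_j(x)$, whose excess risk is at most $\sum_j\|\eta_jf_j-h_j\|_1$. Select the classifier with the fewest errors on the labeled samples. By Hoeffding's inequality, its expected risk exceeds the best in the list by at most $\sqrt{2\log(2N)/l}$. Taking $l=\lceil8\epsilon^{-2}\log2N\rceil$ gives a total excess risk of at most $\epsilon$. □

To prove Theorem 3, we describe the true classes in few bits to a decoder who knows $g$. We first pair each $f_j$ with a component of $g$. In Stage 1 we send directions that account for all the ways in which $f_j$ is narrower than its partner. Lemmas 2 and 3 show that such a direction is either correlated with a small subspace that the decoder knows, or shared by at least $m/\Lambda^{10}$ classes. In Stage 2, Lemma 4 completes the description with $\Lambda^{O(1)}$ bits per class.

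*Proof of Theorem 3:* Write $g_a=N(\nu_a,Q_a^{-1})$, and set

$$\tau=\Lambda^{-4},\qquad\Delta=\Lambda^{-6},\qquad\gamma=\Lambda^{-10},\qquad\chi=\tau\gamma^2/12.$$

For every $j$,

$$\omega/2\le\int\min\{\omega f_j,g\}\le\sum_a\int\sqrt{f_jg_a}.$$

Hence there is a *partner* $i(j)$ with $B(f_j,g_{i(j)})\le2L$. By (2),

$$\|P_j-Q_{i(j)}\|_F^2\le\Lambda^5.\tag{8}$$

We send the partners, using $O(k\log k)$ bits.

Let $E_{ab}$ be the span of the vector $Q_a(\nu_a-\nu_b)$ and of the eigenvectors of $Q_a-Q_b$ whose eigenvalues exceed $\gamma$ in absolute value. The decoder knows these subspaces. They satisfy

$$\dim E_{ab}\le1+\gamma^{-2}\|Q_a-Q_b\|_F^2,\qquad|y^T(Q_a-Q_b)y|\le\gamma|y|^2+\kappa|\Pi_{E_{ab}}y|^2.\tag{9}$$

*Stage 1:* For each class we maintain a subspace $V_j$ known to the decoder, initially $\{0\}$. Define

$$D_j=\Pi_{V_j^\perp}(P_j-Q_{i(j)})\Pi_{V_j^\perp}.$$

Its operator norm is at most $\kappa$. We proceed in rounds until no $D_j$ has an eigenvalue above $\tau$. Progress is measured by $\|D_j\|_F^2$, as in the weak regularity lemma [16].

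In a round, choose a unit vector $y$ and a nonempty set $J$ of classes that maximize

$$\Delta\log|J|+\min_{j\in J}y^TD_jy.$$

Put $S=|J|$ and $t=\min_{j\in J}y^TD_jy$. The maximum exceeds $\tau$, so $t\ge\tau-\Delta\log k\ge\tau/2$. By maximality, for every unit vector $y'$ and every real $x$,

$$\#\{j:y'^TD_jy'\ge t+x\}\le Se^{-x/\Delta}.\tag{10}$$

We examine $f$ and $g$ on a line parallel to $y$, by means of the following inequality. It limits how well a few Gaussians, one of them narrow, can imitate any combination of wider ones.

*Lemma 2:* On the real line, let $G=\sum_{j=1}^sw_jN(\mu_j,\sigma_j^2)$, with all $w_j>0$ and $w_1=\sigma_1=1$. Let $F=\nu*N(0,1+\rho)$, where $0<\rho\le1$ and $\nu$ is a signed measure of total variation at most $K$, with $K\ge1$. Then

$$\|G-F\|_1\ge\exp\{-Cs\log(2sK)/\rho\}.$$

Appendix A2 contains the proof. The linear dependence of the exponent on $s$ is what produces the first power of $\log u$ in (7).

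*Lemma 3:* If $m>\Lambda^{10}S$, then $|\Pi_Ey|\ge\gamma$ for some subspace $E$ that is either one of the current $V_j$, or one of the $E_{ab}$ of dimension at most $\Lambda^{37}S$.

This is derived from Lemma 2 in Appendix A3.

We next find a subspace $E$, a vector $w_0$ in its unit ball, and a set $J'\subseteq J$ such that $|D_jw_0|\ge\chi$ for all $j\in J'$.

If $m\le\Lambda^{10}S$, call the round *expensive*, and take $E=\mathbb R^d$, $w_0=y$ and $J'=J$.

Otherwise call it *cheap*. Take $E$ from Lemma 3, put $w_0=\Pi_Ey$, and let $J'=\{j\in J:|D_jw_0|\ge\chi\}$. For $j\in J\setminus J'$,

$$(y-w_0)^TD_j(y-w_0)\ge t-3\chi\ge t(1-\gamma^2/2),$$

while $|y-w_0|^2\le1-\gamma^2$. The unit vector $y'$ along $y-w_0$ thus has $y'^TD_jy'\ge t+\tau\gamma^2/4$. By (10), $|J\setminus J'|\le Se^{-2\gamma^2}\le S(1-\gamma^2)$. Therefore

$$|J'|\ge\gamma^2S.\tag{11}$$

In either case, round $w_0$ to a point $w$ of a prearranged $\chi/(2\kappa)$-net of the unit ball of $E$. The net has at most $(1+4\kappa/\chi)^{\dim E}$ points. Send the name of $E$, the point $w$ and the set $J'$. For each $j\in J'$, replace $V_j$ by $V_j+\mathbb Rw$.

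For such $j$ we have $|D_jw|\ge\chi/2$. Let $w'$ be the unit vector along the projection of $w$ onto the old $V_j^\perp$. Then $|D_jw'|\ge\chi/2$, and the new matrix is $(I-w'w'^T)D_j(I-w'w'^T)$. So $\|D_j\|_F^2$ falls by at least $\chi^2/4$. By (8), each class is updated at most $N_0=4\Lambda^5/\chi^2=\Lambda^{O(1)}$ times. It follows that the process stops, that $\dim V_j\le N_0$ throughout, and that the sum of $|J'|$ over all rounds is at most $kN_0$.

By (11) and the bounds on $\dim E$, a cheap round costs $\Lambda^{O(1)}|J'|$ bits. An expensive round costs $\Lambda^{O(1)}(|J'|+d)$ bits and has $|J'|\ge m/\Lambda^{10}$. There are thus at most $\lfloor\Lambda^{10}N_0k/m\rfloor$ expensive rounds, and the total cost is within the bound of the theorem. At the end of Stage 1,

$$y^T(P_j-Q_{i(j)})y\le\tau|y|^2\qquad\text{for all }y\perp V_j.\tag{12}$$

*Stage 2:* We now treat each class separately.

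*Lemma 4:* Suppose that (12) holds and $\dim V_j\le N_0$. From $g$, $i(j)$, $V_j$ and $\Lambda^{O(1)}$ further bits, the decoder can construct a function $\hat f_j$ with $\|\hat f_j-f_j\|_1\le10/\Lambda$.

Appendix A4 contains the proof.

Finally, we send a number $\hat\eta_j$ within relative error $1/\Lambda$ of $\eta_j\in[\omega,1]$, using $O(\log\Lambda)$ bits. The functions $h_j=\hat\eta_j\hat f_j$ satisfy $\sum_j\|\eta_jf_j-h_j\|_1\le12/\Lambda\le\epsilon/4$. The list consists of the decoder's outputs on all messages of the permitted length. □

### A. The Example Continued

Return to $d=k$ and $u=\lceil\exp(k^\alpha)\rceil$, now with any fixed $\alpha>0$. The hypotheses of Theorem 2 hold for large $k$. Combining it with Theorem 1 gives

$$\lim_{k\to\infty}\frac{\log l^*(u)}{\log k}=\max\{2-\alpha,\,1\}.$$

For instance, $\exp(k^{1/4})$ unlabeled samples leave a need for $k^{7/4+o(1)}$ labels, and $\exp(k^{1/2})$ unlabeled samples leave a need for $k^{3/2+o(1)}$.

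## V. Discussion and Conclusions

For a family of given densities, labels serve only to name components [1]. With many overlapping Gaussian classes they must also reveal directions along which several classes add up to almost exactly one Gaussian. Under the assumptions of (1), concealing a direction from $u$ samples takes about $\log u$ classes, and revealing it takes about $d$ labels. This accounts for the term $kd/\log u$. When $\log u$ exceeds $k$ by a polylogarithmic factor, there are too few classes to conceal any direction, and the number of labels no longer depends on the dimension.

Two further consequences follow from the proofs. First, the rule of Theorem 2 uses randomly drawn labels, whereas (6) allows adaptively chosen ones. Where $kd/\log u$ dominates in (1), choosing the points to label therefore saves at most polylogarithmic factors in the worst case. Second, Theorem 2 remains true if the $k$ Gaussians are grouped into fewer classes in an unknown way. One adds the grouping to the description, at a cost of $O(k\log k)$ bits.

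We have not optimized the powers of $\log k$, $\kappa$ and $1/\epsilon$, and the transition near $\log u=k$ is located only up to such factors. The rule is not computationally efficient. The upper bound does not cover $u<\max\{d^3,\exp(\Lambda^7)\}$. We also do not know whether (1) persists with arbitrarily small priors or arbitrarily ill-conditioned covariances.

## Appendix

### A1. Proof of Lemma 1

Let $\mathrm{He}_p$ be the monic Hermite polynomials. Put $H_p(\mu,t)=E\,\mathrm{He}_p(X)$ for $X\sim N(\mu,1-t)$. Then

$$\sum_pH_p(\mu,t)\,z^p/p!=\exp(\mu z-tz^2/2).$$

Each $H_p$ is a polynomial of degree $p$ that solves $\partial_tH+\frac12\partial_\mu^2H=0$, the heat equation in the time $-t$. The set $\mathcal B$ is a heat ball with apex at the origin. It is convex because $t\log(t_0/t)$ is concave. By the mean value property [17, Sec. 2.3], every polynomial solution $T$ satisfies

$$T(0,0)=\int_{\mathcal B}T\,d\pi,\tag{13}$$

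where $\pi$ is the probability measure with density proportional to $\mu^2/t^2$.

Let $T$ be a solution of degree at most $n$ that is nonnegative on $\mathcal B$. Markov's inequality on a convex body [18] gives $|\nabla T|\le Cn^2\max_{\mathcal B}T$ on $\mathcal B$. Hence $T$ is at least half its maximum on a disc of radius $cn^{-2}$ inside $\mathcal B$. This disc has $\pi$-measure at least $cn^{-8}$.

Moreover, $\mathcal B$ contains the rectangle $|\mu|\le1/25$, $t_0/5\le t\le3t_0/4$. The parabolic Harnack inequality [19] bounds $T(z_\pm)$ by an absolute constant times the minimum of $T$ over $|\mu|\le1/50$, $t_0/4\le t\le t_0/3$. With (13), these two facts give

$$\max_{\mathcal B}T\le D\,T(0,0),\qquad T(z_\pm)\le T(0,0)/(2a'),\tag{14}$$

where $D=Cn^8$ and $a'>0$ is absolute.

We convert (14) into a quadrature. Ratios of this kind govern the size of designs in [20], and the maximal-determinant step below is familiar from quantitative Helly-type theorems [21].

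Let $\Phi=(H_1,\dots,H_n)$, so that $\Phi(0,0)=0$, and let $\mathcal C$ be the convex hull of $\Phi(\mathcal B)$. By (14), every affine function that is nonnegative on $\mathcal C$ is nonnegative at $-\Phi(z)/D$ for $z\in\mathcal B$, and at $-a'(\Phi(z_+)+\Phi(z_-))$. These points therefore lie in $\mathcal C$.

The set $\Phi(\mathcal B)$ spans $\mathbb R^n$. Choose $b_1,\dots,b_n\in\Phi(\mathcal B)$ with the largest absolute determinant. By Cramer's rule, every point of $\Phi(\mathcal B)$ has coordinates in $[-1,1]$ in this basis. Carathéodory's theorem gives points $z_j,z_j'\in\mathcal B$ and probability vectors $\lambda,\lambda'$ such that

$$a'\Phi(z_+)+a'\Phi(z_-)+\sum_{j=1}^{n+1}\lambda_j\Phi(z_j)=0,\tag{15}$$

$$\sum_ib_i+nD\sum_{j=1}^{n+1}\lambda_j'\Phi(z_j')=0.$$

Write $\sum_j[\Phi(z_j)+\Phi(z_j')]=\sum_ix_ib_i$, where $|x_i|\le2n+2$. Then

$$\sum_j[\Phi(z_j)+\Phi(z_j')]+\sum_i(2n+3-x_i)b_i+(2n+3)nD\sum_j\lambda_j'\Phi(z_j')=0.\tag{16}$$

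In (16), each of the $3n+2$ points has coefficient at least $1$, and the coefficients sum to at most $Cn^{10}$. Normalize the coefficients of (15) and of (16) to probability vectors, and average the two. This gives a mixture $h$ of the required form with $\int h\,\mathrm{He}_p=0$ for $1\le p\le n$.

On $\mathcal B$ we have $|\mu|\le0.061$ and $t\le0.01$. Cauchy's estimate on the circle $|z|=4\sqrt p$ yields

$$H_p^2/p!\le16^{-p}\exp(8|\mu|\sqrt p+16tp)\le8^{-p}.$$

By Parseval's identity, $\|h-\varphi\|_1^2\le\int(h/\varphi-1)^2\varphi\le\sum_{p>n}8^{-p}\le e^{-2n}$. □

### A2. Proof of Lemma 2

Kalai, Moitra and Valiant [22] count the sign changes of Gaussian mixtures by means of the heat equation. Ma, Wu and Yang [23] use trigonometric moments to bound approximation errors for location mixtures. We combine these ideas. The additional difficulty is that $G$ may contain components narrower than the first, with arbitrarily small weights. We construct a test function that annihilates them.

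Heat flow on the circle does not increase the number of cyclic sign changes [24]. We use the following consequence.

(S) *Start the flow from a bounded, piecewise continuous function with at most $n$ sign changes, and inject $r$ point masses, of either sign, at arbitrary times. After the last injection the solution has at most $n+2r$ sign changes.*

To see this, replace a point mass by a tall narrow box, which adds at most two sign changes. Run the flow for a positive time and shrink the box. The number of sign changes cannot increase in a pointwise limit. Induction on the injection times gives (S).

Let $\delta=\|G-F\|_1$. We may assume $\delta\le1/4$. Fix $\xi>0$, to be chosen later, and wrap the line around the circle by $\alpha=\xi x\bmod2\pi$. Densities and integrals on the circle refer to $d\alpha/2\pi$.

Choose $v<1$ close to $1$ and larger than every $\sigma_j^2$ that is below $1$. Call $j$ *thin* if $\sigma_j<1$. For thin $j$, put $\alpha_j=\xi\mu_j$ and $\beta_j=(v-\sigma_j^2)\xi^2/2>0$.

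Let $U$ be the wrapped density of $\sum_{j\text{ not thin}}w_jN(\mu_j,\sigma_j^2-v)$. Let $V$ be the wrapped density of $\nu*N(0,1+\rho-v)$, and $V_s$ its Fourier partial sum of degree $s$. Then $|V_s|\le3sK$. Put $M=U-V_s$ and $\hat M(n)=\int e^{in\alpha}M$. For every integer $n$,

$$\hat M(n)+\sum_{j\text{ thin}}w_je^{in\alpha_j+\beta_jn^2}=e^{vn^2\xi^2/2}\int e^{in\xi x}(G-F)\,dx+1(|n|>s)\,\hat V(n).\tag{17}$$

For $|n|\le2s$, the right side has modulus at most

$$\delta'=\delta e^{2s^2\xi^2}+Ke^{-\rho s^2\xi^2/2}.$$

As $v\to1$, the first component of $U$ concentrates at a point. We may therefore assume that the positive part of $M$ has $\int M_+\ge3/4$. The case $n=0$ of (17) and the positivity of the weights give $\int M\le\delta$. Thus the negative part satisfies

$$\int M_-\ge1/2,\qquad M_-\le3sK.\tag{18}$$

The function $M$ is real analytic and nonzero. It arises by heat flow from a trigonometric polynomial of degree at most $s$, with one injection for each index that is not thin. If $s'$ indices are thin, (S) shows that $M$ has at most $4s-2s'$ sign changes.

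For a real trigonometric polynomial $T=\sum_{|n|\le2s}c_ne^{in\alpha}$ and thin $j$, define the real number $T_j=\sum_nc_ne^{in\alpha_j+\beta_jn^2}$. Let $\mathcal T$ be the space of such $T$ with all $T_j=0$. We claim that some nonzero $T\in\mathcal T$ has $TM\ge0$.

Suppose not. Then the convex function $T\mapsto\int\exp(-T\operatorname{sgn}M)$ tends to infinity along every ray in $\mathcal T$, so it has a minimizer $T^*$. The function $M'=(\operatorname{sgn}M)\exp(-T^*\operatorname{sgn}M)$ has the signs of $M$ and is orthogonal to $\mathcal T$. Hence the functional $T\mapsto\int TM'$ is a real linear combination of the functionals $T_j$. That is, there are real numbers $w_j'$ with

$$\hat M'(n)+\sum_{j\text{ thin}}w_j'e^{in\alpha_j+\beta_jn^2}=0,\qquad|n|\le2s.\tag{19}$$

Run the flow $\partial_t=\partial_\alpha^2$ from $M'$, injecting mass $w_j'$ at $\alpha_j$ at time $\beta_j$. At a later time $t$, the Fourier coefficients of the solution are $e^{-tn^2}$ times the left side of (19). By (S) the solution has at most $4s$ sign changes, so a trigonometric polynomial of degree at most $2s$ matches its signs. It is orthogonal to that polynomial, and therefore vanishes.

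Thus (19) holds for all $n$. But the sum over $j$ is either identically zero or unbounded in $n$. Indeed, group its terms by the value of $\beta_j$, and note that a nonzero finite sum of exponentials $e^{in\alpha_j}$ does not tend to zero. Since $\hat M'$ is bounded, $M'=0$. This contradiction proves the claim.

Normalize the polynomial of the claim by $\max|T|=1$. Multiplying (17) by $c_n$ and summing gives

$$\int|T|\,|M|=\int TM\le5s\delta'.\tag{20}$$

On the other hand, $|T(\alpha)|=A\prod_b|e^{i\alpha}-z_b|$ with at most $4s$ factors, and $A\prod_b(1+|z_b|)\ge1$. Also,

$$|e^{i\alpha}-z|\ge(1+|z|)\,\big|\sin\tfrac12(\alpha-\arg z)\big|.$$

Put $\lambda=1/(48s^2K)$. Outside at most $4s$ arcs, each of measure $\lambda$, we have $|T|\ge\lambda^{4s}$. By (18), these arcs carry mass at most $1/4$ under $M_-$. The left side of (20) is therefore at least $\lambda^{4s}/4$.

Choose $\xi$ so that $\rho s^2\xi^2=C's\log(2sK)$, with $C'$ an absolute constant large enough that $5sKe^{-\rho s^2\xi^2/2}\le\lambda^{4s}/8$. Then $\delta\ge\lambda^{4s}e^{-2s^2\xi^2}/(40s)$, which is the assertion. □

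### A3. Proof of Lemma 3

Put $H=\Lambda^{10}S<m$, and suppose that $|\Pi_Ey|<\gamma$ for every subspace named in the lemma. Fix $j\in J$, and write $i=i(j)$ and $q=y^TQ_iy$.

Call a component of $f$ or $g$ *near* if its precision $P$ satisfies $\|P-P_j\|_F^2\le\Lambda^6(H+1)$, and *far* otherwise. Suppose that $g_a$ is near, or is the partner of a near component of $f$. By (8), $\|Q_a-Q_i\|_F^2\le9\Lambda^6(H+1)$. Then (9) gives $\dim E_{ai}\le\Lambda^{37}S$, and hence $|y^TQ_ay-q|\le2\gamma$.

For every class $j'$, the bound $|\Pi_{V_{j'}}y|<\gamma$ gives

$$|y^T(P_{j'}-Q_{i(j')})y-y^TD_{j'}y|\le2\kappa\gamma.$$

In particular, $y^TP_jy\ge q+t-2\kappa\gamma$.

Let $J^*$ be the set of near classes $j'$ with $y^TD_{j'}y\ge t-\Delta$. It contains $j$, and $|J^*|\le3S$ by (10). Every other near component, of $f$ or of $g$, has

$$y^TPy\le q+t-\Delta+4\kappa\gamma\le y^TP_jy-\Delta/2.$$

On a line parallel to $y$, a Gaussian density is a multiple of a univariate Gaussian of variance $1/(y^TPy)$. On every such line, these other components therefore have variance at least $1+\Lambda^{-7}$ times that of $f_j$.

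We now choose the line. For $z\perp y$, write $\bar h(z)=\int h(z+xy)\,dx$. Draw $z$ from $\bar f_j$, and consider

$$\frac{\bar f(z)+\bar g(z)}{\bar f_j(z)},\qquad\frac{\int|f-g|(z+xy)\,dx}{\bar f_j(z)},\qquad\sum_{h\text{ far}}\sqrt{\frac{\bar h(z)}{\bar f_j(z)}}.$$

Their expectations are at most $2$, $e^{-H}$ and $2ke^{-H}$, the last by (3). By Markov's inequality there is a $z$ at which each is at most four times its bound.

Restrict $f$ and $g$ to the line through this $z$, divide by $\eta_j\bar f_j(z)$, and rescale the line so that $f_j$ has unit variance. Let $G$ be the contribution of $J^*$. Let $F$ be the contribution of the near components of $g$, minus that of the near components of $f$ outside $J^*$. Lemma 2 applies with $s\le\min\{3S,k\}$, $K=8/\omega$ and $\rho=\Lambda^{-7}$. It gives $\|G-F\|_1\ge\exp(-CSL\Lambda^7)$. The choice of $z$ gives

$$\|G-F\|_1\le\omega^{-1}\big[4e^{-H}+(8ke^{-H})^2\big]\le5e^{-H}/\omega.$$

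Hence $H\le\Lambda^9S$, a contradiction. □

### A4. Proof of Lemma 4

Write $i=i(j)$, $P=P_j$ and $\mu=\mu_j$. In this section $X=\mu+P^{-1/2}Z$, with $Z$ standard normal, and $\|\cdot\|$ is the norm of $L^2(f_j)$ for scalar or vector functions. Define

$$\mathcal A=\{a:B(f_j,g_a)\le\Lambda^6\},\qquad\psi_a=\log(f_j/g_a).$$

The set $\mathcal A$ contains $i$. Since $\nabla\psi_a(x)=(Q_a-P)(x-\mu)+Q_a(\mu-\nu_a)$, inequality (2) gives

$$\|\nabla\psi_a\|\le\Lambda^5,\qquad|\mu-\nu_a|\le\Lambda^5,\qquad a\in\mathcal A.\tag{21}$$

We shall show that $f_j$ is close to a geometric mean of a few $g_a$, multiplied by a function of a few coordinates.

*Lemma 5:* Let $W\subseteq V_j^\perp$ be a subspace. Let $p$ minimize $\beta=\|\Pi_W\nabla p\|$ among convex combinations of the $\psi_a$, $a\in\mathcal A$. If $\beta>1/\Lambda$, then the affine vector field $y=\Pi_W\nabla p/\beta$ satisfies $\|\Pi_{E_{ai}}y\|>\gamma$ for some $a\in\mathcal A$.

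This is proved in A4a) below.

Start with $V=V_j$ and $W=V^\perp$. While $\beta>1/\Lambda$, send the index $a$ provided by Lemma 5 and replace $V$ by $V+E_{ai}$. The new $W$ is contained in the old one and is orthogonal to $E_{ai}$. So the new minimum is at most $\beta\sqrt{1-\gamma^2}$. By (21), the process stops after $\Lambda^{O(1)}$ steps. By (2) and (9), the final $V$ has dimension $\Lambda^{O(1)}$.

We sparsify the final convex combination by Maurey's sampling argument [25]. Draw $n=\lceil\Lambda^{12}\rceil$ indices independently according to its coefficients. By (21), the average of their gradients has mean squared distance at most $\Lambda^{10}/n$ from $\nabla p$. Hence there are $a_1,\dots,a_n$ such that $\tilde p=n^{-1}\sum_r\psi_{a_r}$ satisfies $\|\Pi_W\nabla\tilde p\|\le2/\Lambda$. Send these indices.

Let $p_0=E[\tilde p(X)\mid\Pi_VX]$. Given $\Pi_VX$, the vector $\Pi_WX$ is Gaussian with covariance at most $I$. The Poincaré inequality therefore gives $\|\tilde p-p_0\|\le2/\Lambda$. It also gives $\operatorname{Var}\psi_a\le\Lambda^{10}$, and the logarithmic Sobolev inequality for $g_a$ gives $0\le E\psi_a\le\Lambda^{10}/2$. Thus $\|p_0\|\le\Lambda^{10}$.

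The function $p_0$ is a polynomial of degree at most two in the coordinates of $\Pi_V(x-\nu_i)$, taken in a prearranged orthonormal basis of $V$. Under $f_j$ these $\Lambda^{O(1)}$ coordinates are Gaussian, with mean of length at most $\Lambda^5$ and covariance eigenvalues in $[1/\kappa,1]$. For such polynomials, the norm $\|\cdot\|$ and the largest coefficient are comparable within a factor $\Lambda^{O(1)}$. Rounding the coefficients, we specify in $\Lambda^{O(1)}$ bits a polynomial $\hat p_0$ with $\|\hat p_0-p_0\|\le1/\Lambda$.

The decoder outputs

$$\hat f_j=e^{\hat p_0}\prod_{r=1}^ng_{a_r}^{1/n}.$$

Then $\log(\hat f_j/f_j)=\hat p_0-\tilde p$ has degree at most two and norm at most $3/\Lambda$. By (4),

$$\|\hat f_j-f_j\|_1=E\big|e^{\hat p_0-\tilde p}-1\big|\le\sum_{r\ge1}\frac{(3r/\Lambda)^r}{r!}\le\frac{10}{\Lambda}.\qquad\square$$

*A4a) Proof of Lemma 5:* If the conclusion failed, moving $X$ along $y$ would increase all the $\psi_a$ at once. It would lead into a region where $f_j$ is too large to be a component of a density close to $g$.

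Let $\Omega=\{x:\psi_a(x)>L\text{ for all }a\in\mathcal A\}$. On $\Omega$ we have $\sum_{a\in\mathcal A}\zeta_ag_a\le\omega f_j/2$. Since $\omega f_j\le f$, it follows that on $\Omega$

$$\omega f_j/2\le|f-g|+\sum_{a\notin\mathcal A}\min\{f_j,g_a\}.$$

Integrating, and using $m\ge\Lambda^6$, we obtain

$$\Pr\{X\in\Omega\}\le(2/\omega)(k+1)e^{-\Lambda^6}\le e^{2L-\Lambda^6}.\tag{22}$$

Suppose that $\|\Pi_{E_{ai}}y\|\le\gamma$ for all $a\in\mathcal A$. Put $Y_a=y(X)\cdot\nabla\psi_a(X)$. Because $\beta y$ is the point of least norm in the convex hull of the fields $\Pi_W\nabla\psi_a$, we have $EY_a\ge\beta$ for every $a\in\mathcal A$.

The $Y_a$ have almost the same fluctuations. To see this, split $Y_a-Y_i=y\cdot\nabla(\psi_a-\psi_i)$ along $E_{ai}$ and its complement. The first part has norm at most $C\gamma\Lambda^5$, by (21) and the fourth-moment bound of Section II. For the second part, the definition of $E_{ai}$ gives

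$$\Pi_{E_{ai}^\perp}\nabla(\psi_a-\psi_i)(X)=\Pi_{E_{ai}^\perp}(Q_a-Q_i)(X-\nu_i)=A'Z+b',$$

where $A'$ has operator norm at most $\gamma$ and $|b'|\le\gamma\Lambda^5$. Write $y(X)=AZ+b$, so that $\|A\|_F^2+|b|^2=1$. The variance of the second part is at most

$$2\|A^TA'\|_F^2+|A^Tb'+A'^Tb|^2\le6\gamma^2\Lambda^{10}.$$

Thus $Y_a-Y_i$ has standard deviation at most $C\Lambda^{-5}$.

By (5), $Y_i\ge EY_i$ with probability at least $c_0$. Also $\Pr\{\psi_a(X)<-x\}\le e^{-x}$, because $Ee^{-\psi_a(X)}=1$. Combine these facts with the tail bound in (5) and a union bound over $a$. With probability at least $c_0/2$, the following hold for all $a\in\mathcal A$:

$$Y_a\ge\beta-CL\Lambda^{-5},\qquad\psi_a(X)\ge-CL,$$

$$|y(X)|^2\le C,\qquad|\Pi_{E_{ai}}y(X)|^2\le C\gamma^2L.$$

Since $y(X)\perp V_j$, relations (9) and (12) show that on this event

$$y^T(Q_a-P)y\ge-(\tau+\gamma)|y|^2-\kappa|\Pi_{E_{ai}}y|^2\ge-C\tau.$$

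The Hessian of $\psi_a$ is $Q_a-P$. Hence, for $\Lambda^2\le t\le2\Lambda^2$,

$$\psi_a(X+ty(X))\ge-CL+\frac t{2\Lambda}-C\tau t^2\ge-CL+\frac\Lambda2-4C>L,$$

provided that $C_0$ is large. For every such $t$, therefore,

$$\Pr\{X+ty(X)\in\Omega\}\ge c_0/2.\tag{23}$$

It remains to show that the displacement cannot make so rare an event likely.

*Lemma 6:* Let $v(z)=Az+b$ with $\|A\|_F^2+|b|^2\le1$, and let $T\ge1$. There is a $t\in[T,2T]$ such that, for every Borel set $\Omega'$,

$$\Pr\{Z+tv(Z)\in\Omega'\}\le c_0/4+e^{CT^2}\Pr\{Z\in\Omega'\}.$$

*Proof:* For every complex $w$,

$$\int_1^2\big(\log|1+xw|-x\operatorname{Re}w\big)\,dx\ge-C|w|^2.$$

For $|w|\le1/4$ this follows from Taylor's formula. For $|w|>1/4$ it follows because $\log|w|+\int_1^2\log|x+1/w|\,dx$ is bounded below.

Sum this inequality over the eigenvalues $w$ of $TA$. Their squared moduli add up to at most $T^2\|A\|_F^2\le T^2$. We obtain a $t\in[T,2T]$ with

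$$\log|\det(I+tA)|-t\operatorname{tr}A\ge-CT^2.$$

For this $t$ the map $z\mapsto z+tv(z)$ is invertible. At the image of $z$, the density of $Z+tv(Z)$ relative to the standard normal law is

$$\frac{\exp\{t\,z\cdot v(z)+t^2|v(z)|^2/2\}}{|\det(I+tA)|}.$$

The variable $Z\cdot v(Z)$ has mean $\operatorname{tr}A$ and variance at most $2$, and $E|v(Z)|^2\le1$. So the ratio is at most $e^{CT^2}$ outside an event of probability $c_0/4$. □

Apply Lemma 6 with $v(z)=\kappa^{-1/2}P^{1/2}y(\mu+P^{-1/2}z)$ and $T=\sqrt\kappa\,\Lambda^2$. With (22), it yields a $t\in[\Lambda^2,2\Lambda^2]$ for which

$$\Pr\{X+ty(X)\in\Omega\}\le c_0/4+\exp(C\kappa\Lambda^4+2L-\Lambda^6)<c_0/2.$$

This contradicts (23) and proves Lemma 5. □
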